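# Minimax Optimization with Expectation Constraints at an Unknown Scale: The Golden Ratio Is the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual methods solve convex-concave minimax problems with expectation constraints at the rate $\mathcal O(1/\sqrt N)$, without prior bounds on the solution or its multipliers. The known constants are quadratic in these unknown norms. We determine the best possible dependence. If the starting point has a fixed feasibility margin and a saddle point lies at an unknown distance $R$, a restarted primal-dual method has optimality gap and feasibility residual $\mathcal O(R^{\varphi}/\sqrt N)$, where $\varphi=(1+\sqrt5)/2$. No algorithm does better, even for minimization with one constraint and an exact oracle. More generally, a gap of order $R^p/\sqrt N$ is compatible with a residual of order $(R^p+\Lambda^q)/\sqrt N$, where $\Lambda$ is the multiplier norm, exactly when $q(p-1)\ge1$. For arbitrary growth functions, the trade-off is given by Young's inequality up to a logarithmic factor.

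## 1 Introduction

Constraints that are known only through data do not admit projections, and are usually handled with Lagrange multipliers. Yang, Li and Lan [1] developed this approach for the problem

$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ F(x,y)=\mathbb E[f(x,y,\omega)]\quad\text{s.t.}\quad H(x)=\mathbb E[h(x,\xi)]\le0,\quad G(y)=\mathbb E[g(y,\zeta)]\le0. \tag{1.1}
$$

Here $\mathcal X$ and $\mathcal Y$ are simple closed convex sets, $F$ is convex-concave, and $H$ and $G$ have $m_1$ and $m_2$ convex components. Their algorithms need no bound on $\mathcal X$, $\mathcal Y$ or the multipliers. The resulting error bounds have order $(1+R^2+\Lambda^2)/\sqrt N$, where $R$ is the distance from the starting point to a saddle point and $\Lambda$ is the norm of its multipliers.

Without functional constraints, an unknown $R$ costs only a logarithmic factor over $R/\sqrt N$. On a bounded domain, an unknown $\Lambda$ also costs only a logarithmic factor. This paper asks what it costs to know neither. The cost turns out to be polynomial, and we determine it exactly.

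### 1.1 Motivating Applications

(A). *Games with Budgets.* Suppose each player must keep an expected cost below a positive budget, and inaction costs nothing. The origin is then strictly feasible, but the size of the equilibrium strategies is unknown.

(B). *Learning with Fairness Constraints.* Consider a linear classifier $x\in\mathbb R^d$ trained with a Lipschitz loss under the covariance constraint $|\mathbb E[(u-\bar u)w^\top x]|\le c$ used in [1]. For $c>0$ the origin is strictly feasible, and the norm of the best classifier is unknown. The variance of the sampled constraint grows like $\|x\|^2$, which our assumptions allow.

### 1.2 Related Work

1. **Expectation-Constrained Optimization.** Bounded domains are treated in [2, 3, 4]. On such domains, Yu, Lee and Lee [5] remove the dependence on multipliers at a logarithmic cost. On unbounded domains, the methods of [1, 6, 7, 8] tolerate the growth of the Lagrangian's gradients, with bounds that are quadratic in the initial distance. To our knowledge, 2 is the best previous exponent for (1.1) at the rate $1/\sqrt N$.

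2. **Parameter-Free Optimization.** Without functional constraints, nearly linear dependence on an unknown distance is attainable [9, 10]. Carmon and Hinder [11] show that stochastic optimization incurs a polynomial price when the Lipschitz constant is also unknown. For online learning with these two unknowns, Cutkosky and Mhammedi [12] obtain a trade-off between conjugate functions, which is the closest analogue of ours. Their conjugate terms do not grow with the horizon. Here all Lipschitz constants are known, the trade-off affects the leading term, and it persists without noise.

3. **Techniques.** Our restart rule is a two-parameter relative of the reward-doubling scheme of Streeter and McMahan [9]. Rebalancing primal and dual step-sizes at restarts is an established heuristic in linear programming [13]. Our noiseless lower bound uses the classical hard function of [14] and a coordinate-scanning oracle as in [15].

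### 1.3 Contributions and Outline

(i) We propose a restarted primal-dual algorithm that uses one oracle call and simple projections per iteration. It improves the exponent from 2 to $\varphi\approx1.618$, with no logarithmic factor and under second-moment assumptions only.

(ii) We prove that the gap and residual guarantees of every randomized algorithm obey Young's inequality. This shows that $\varphi$ is optimal. It also rules out every bound that is linear in $R$ up to logarithms and polynomial in $\Lambda$.

(iii) We show that the algorithm attains every trade-off that this inequality permits, up to constants for powers and up to a logarithm in general.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $v_+$ is the componentwise positive part, and $\Pi$ denotes projection. The letter $c$ denotes absolute constants, and $c_p$ constants that depend only on $p$.

**Paper Organization:** Section 2 gives the setting, Section 3 the algorithm, and Section 4 the lower bound and its consequences. Proofs are in the Appendix.

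## 2 Primal-Dual Formulation and Sampling Oracle

We translate the starting point to the origin, so that $0\in\mathcal X$ and $0\in\mathcal Y$. Let $\widetilde{\mathcal X}=\{x\in\mathcal X:H(x)\le0\}$ and $\widetilde{\mathcal Y}=\{y\in\mathcal Y:G(y)\le0\}$. A saddle point of the Lagrangian $F+\gamma^\top H-\lambda^\top G$ consists of $(x^*,y^*)\in\widetilde{\mathcal X}\times\widetilde{\mathcal Y}$ and $\gamma^*,\lambda^*\ge0$ such that

$$
F(x,y^*)+\gamma^{*\top}H(x)\ \ge\ F(x^*,y^*)\ \ge\ F(x^*,y)-\lambda^{*\top}G(y)\qquad\forall (x,y)\in\mathcal X\times\mathcal Y. \tag{2.1}
$$

At a query $(x,y)$, the sampling oracle uses fresh randomness to return values $h,g$ and subgradients $\widetilde\nabla_xf,\widetilde\nabla_yf,\widetilde\nabla h,\widetilde\nabla g$. The outputs of one call may be dependent.

**Assumption 2.1.** The map $H$ is 1-Lipschitz. At every query, $\mathbb E[h]=H(x)$, the vector $\mathbb E[\widetilde\nabla_xf]$ is a subgradient of $F(\cdot,y)$ at $x$, and the $i$-th column of $\mathbb E[\widetilde\nabla h]$ is a subgradient of $H_i$ at $x$. Moreover,

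$$
\mathbb E\|\widetilde\nabla_xf\|^2\le1,\qquad \mathbb E\|\widetilde\nabla h\|^2\le1,\qquad \mathbb E\|h-H(x)\|^2\le1+\|x\|^2. \tag{2.2}
$$

The same holds for the maximizing player, with $-F(x,\cdot)$ and $G$ in place of $F(\cdot,y)$ and $H$.

The assumptions of [1] imply this one after $F$, $H$ and $G$ are rescaled. We say that the *noise is bounded* if the inequalities (2.2) hold almost surely, without expectations, for both players.

We use two classes of instances satisfying Assumption 2.1, in arbitrary dimensions.

- $\mathcal P(R,\Lambda)$ contains those having a saddle point with $\|x^*\|,\|y^*\|\le R$ and $\|\gamma^*\|,\|\lambda^*\|\le\Lambda$.
- $\mathcal S(R)$ contains those having a saddle point with $\|x^*\|,\|y^*\|\le R$ and satisfying $H_i(0),G_j(0)\le-1$ for all $i,j$.

**Evaluation metrics:** We measure the quality of $(x,y)$ by

$$
\operatorname{Gap}_R(x,y)=\sup_{y'\in\widetilde{\mathcal Y},\,\|y'\|\le R}F(x,y')-\inf_{x'\in\widetilde{\mathcal X},\,\|x'\|\le R}F(x',y),\qquad \operatorname{Res}(x,y)=\|H(x)_+\|+\|G(y)_+\|.
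$$

On $\mathcal P(R,\Lambda)$, the quantity $\operatorname{Gap}_R$ bounds the objective optimality gap $F(x,y^*)-F(x^*,y)$ of [1]. It equals the duality gap if both feasible sets lie within radius $R$.

We say that bounds hold *in probability* if they hold together with probability at least $3/4$. Since the gap can be negative, we prove our results both in expectation, as in [1], and in probability.

The first part of the next lemma is from [1], and the second is the usual Slater bound.

**Lemma 2.2.** On $\mathcal P(R,\Lambda)$ we have $\operatorname{Gap}_R\ge-\Lambda\operatorname{Res}$. Moreover, $\mathcal S(R)\subset\mathcal P(R,R)$.

## 3 Restarted Primal-Dual Algorithm

A *ladder* is a pair of nondecreasing sequences $r_k,M_k\ge1$, $k\ge0$, whose products $D_k=r_kM_k$ satisfy $D_{k+1}\le2D_k$. At level $k$, a player treats $r_k$ as the size of her strategy and $M_k$ as the size of her multiplier. When her iterate contradicts this guess, she restarts at the next level.

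**Algorithm 1 (Restarted Constrained Stochastic Primal-Dual).**

**Input:** a horizon $N$, a step-size $0<\theta\le1/(32\sqrt N)$, and a ladder. Set $x_0,y_0,\gamma_0,\lambda_0$ and both players' levels to zero.

For $t=0,\dots,N-1$:

1. Query the oracle at $(x_t,y_t)$.
2. With $k$ the level of the minimizing player, compute
$$
x^+=\Pi_{\mathcal X}\Big(x_t-\theta\frac{r_k}{M_k}\big(\widetilde\nabla_xf_t+\widetilde\nabla h_t\,\gamma_t\big)\Big),\qquad \gamma^+=\Big(\gamma_t+\theta\frac{M_k}{r_k}h_t\Big)_+.
$$
3. If $\|x^+\|^2/r_k^2+\|\gamma^+\|^2/M_k^2\le1$, set $(x_{t+1},\gamma_{t+1})=(x^+,\gamma^+)$. Otherwise set $(x_{t+1},\gamma_{t+1})=(0,0)$ and increase $k$ by one.
4. Update $(y_t,\lambda_t)$ in the same way, using $-\widetilde\nabla_yf_t$, $\widetilde\nabla g_t$, $g_t$ and the maximizing player's own level.

**Output:** $\bar x_N=\frac1N\sum_{t<N}x_t$ and $\bar y_N=\frac1N\sum_{t<N}y_t$.

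### 3.1 Convergence Analysis

We analyze the minimizing player, the other being symmetric. Let $T_k$ be the set of iterations that she performs at level $k$, and let $I_k$ be the indicator that $T_k\ne\emptyset$. For $t\in T_k$, define

$$
u_t=\Big(\frac{x_t}{r_k},\frac{\gamma_t}{M_k}\Big),\qquad d_t=\Big(\frac{\widetilde\nabla_xf_t+\widetilde\nabla h_t\gamma_t}{M_k},\frac{H(0)-h_t}{r_k}\Big),\qquad \delta_t=d_t-\mathbb E_t[d_t],
$$

where $\mathbb E_t$ conditions on the history before call $t$. The error terms of level $k$ are

$$
V_k=\theta\Big(\sum_{t\in T_k}\|d_t\|^2\Big)^{1/2},\qquad U_k=\theta\Big\|\sum_{t\in T_k}\delta_t\Big\|,\qquad W_k=\theta\Big|\sum_{t\in T_k}\langle\delta_t,u_t\rangle\Big|.
$$

**Lemma 3.1.** Let $A=\|H(0)_+\|$. For all $x\in\widetilde{\mathcal X}$ with $\|x\|\le\rho$ and all $\gamma\ge0$ with $\|\gamma\|\le\nu$,

$$
\begin{aligned}
\theta\sum_{t\in T_k}\big[F(x_t,y_t)-F(x,y_t)+\gamma^\top H(x_t)\big]\le{}&(\rho M_k+\nu r_k)(I_k+V_k+U_k)+\theta A(M_k+\nu)I_k\\
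&+D_k\big(\tfrac12V_k^2+W_k-\tfrac12I_{k+1}\big).
\end{aligned}
$$

Each restart earns the negative term $-D_k/2$, which pays for the errors of the next level. Consequently, levels beyond the size of the reference point $(x,\gamma)$ cost nothing. To state this, define

$$
K(\rho,\nu)=\min\{k:r_k\ge20\rho,\ M_k\ge20\nu\},\qquad B_A(\rho,\nu)=\frac{D_0}4+\sum_{k<K(\rho,\nu)}\big(2\rho M_k+2\nu r_k+\theta A\nu\big),
$$

with $\min\emptyset=\infty$.

**Proposition 3.2.** Let $A=\|H(0)_+\|$ and $\nu\ge0$, and suppose that $\widetilde{\mathcal X}$ has a point of norm at most $\rho$. Then

$$
\frac1N\sum_{t<N}F(x_t,y_t)-\inf_{x\in\widetilde{\mathcal X},\,\|x\|\le\rho}F(x,\bar y_N)+\nu\|H(\bar x_N)_+\|\le\frac{B_A(\rho,\nu)}{\theta N} \tag{3.1}
$$

holds in expectation. It also holds on an event that does not depend on $(\rho,\nu)$ and fails with probability at most $2100\,\theta^2N$. If the noise is bounded, the failure probability is at most $4\exp(-1/(32000\,\theta^2N))$.

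From now on, let $A=\max\{\|H(0)_+\|,\|G(0)_+\|\}$, and evaluate both metrics at the output. On $\mathcal P(R,\Lambda)$ we have $A\le R$. Adding (3.1) to its counterpart for the maximizing player gives

$$
\operatorname{Gap}_R+\nu\operatorname{Res}\le\frac{2B_A(R,\nu)}{\theta N}.
$$

Taking $\nu=0$, and then taking $\nu\ge2\Lambda$ and using Lemma 2.2, we obtain

$$
\operatorname{Gap}_R\le\frac{2B_A(R,0)}{\theta N},\qquad \operatorname{Res}\le\frac{4B_A(R,\nu)}{\nu\,\theta N}\quad\text{for every positive }\nu\ge2\Lambda. \tag{3.2}
$$

These bounds hold in expectation, and also on the intersection of the two players' events.

### 3.2 Convergence Rates of the Gap and the Feasibility Residual

We fix $\theta=1/(130\sqrt N)$, so that (3.2) holds in expectation and in probability.

**Theorem 3.3.** Let $p>1$ and $q=1/(p-1)$. Run Algorithm 1 with $r_k=2^{k/p}$ and $M_k=2^{k(1-1/p)}$. For all $R,\Lambda\ge0$ and every instance in $\mathcal P(R,\Lambda)$, the bounds

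$$
\operatorname{Gap}_R\le c_p\frac{1+R^p}{\sqrt N},\qquad \operatorname{Res}\le c_p\frac{1+R+\Lambda^q}{\sqrt N}+c_p\frac{A\log(2+A)}N
$$

hold in expectation and in probability. The last term vanishes if the starting point is feasible.

**Remark 3.4.** By Proposition 3.2, a smaller $\theta$ gives confidence $1-\delta$ at the cost of a factor $\mathcal O(\delta^{-1/2})$. Under bounded noise the factor is $\mathcal O(\sqrt{\log(2/\delta)})$. If $N$ is unknown, one can run the algorithm with horizons $1,2,4,\dots$ and report the last completed run. That run contains at least a quarter of all calls made so far.

**Remark 3.5.** The quadratic dependence in [1] is not an artifact of the analysis. Take $F(x)=(R/\sqrt N)|x-R|$ and $H\equiv-1$, with an exact oracle and $N\ge R^2$. With their prescribed step-sizes for unit Lipschitz constants, both algorithms of [1] remain in $[0,R/4]$. Their gap is therefore at least $3R^2/(4\sqrt N)$.

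## 4 Lower Bounds and Optimal Trade-offs

In this section, an algorithm is any randomized procedure that makes $N$ adaptive oracle calls and returns a point of $\mathcal X\times\mathcal Y$. It may know $N$, $\mathcal X$ and $\mathcal Y$.

### 4.1 Young's Inequality

With $N$ calls, an algorithm cannot tell whether moving a distance of order $R$ would loosen a constraint by $R/\sqrt N$. If it uses this slack and the slack is absent, it violates the constraint. If it ignores slack that is present, it loses $\Lambda$ times as much in the objective. The next theorem makes this dilemma precise.

**Theorem 4.1.** Let $R,\Lambda\ge2$ and $N\ge\Lambda^2$. Suppose that an algorithm guarantees

$$
\operatorname{Gap}_R\le\Phi/\sqrt N\ \text{ on }\mathcal P(R,0),\qquad \operatorname{Res}\le\Psi/\sqrt N\ \text{ on }\mathcal P(0,\Lambda),
$$

either both in expectation or both in probability. Then

$$
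\Phi+\Lambda\Psi\ge R\Lambda/12. \tag{4.1}
$$

If $R\ge2\Lambda$, the same holds with the two classes replaced by $\mathcal S(R)$ and $\mathcal S(\Lambda)$, respectively.

It suffices to assume the guarantees for minimization problems with a linear objective and one constraint, of either of the following kinds:

(a) linear programs in two variables with one noisy coefficient and bounded noise;

(b) piecewise linear programs in $4N+1$ variables with an exact oracle.

The instances in (b) satisfy the original assumptions of [1].

### 4.2 Optimal Exponents

Each result below holds both in expectation and in probability. We begin with the main one.

**Theorem 4.2.** Let $\varphi=(1+\sqrt5)/2$. With the ladder of Theorem 3.3 for $p=\varphi$, Algorithm 1 guarantees

$$
\operatorname{Gap}_R\le c\,R^\varphi/\sqrt N\quad\text{and}\quad\operatorname{Res}\le c\,R^\varphi/\sqrt N
$$

on $\mathcal P(R,R)$, and hence on $\mathcal S(R)$, for all $R\ge1$ and $N\ge1$.

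Conversely, suppose that an algorithm bounds both metrics by $\beta(R)/\sqrt N$ on $\mathcal S(R)$, for every $R\ge1$ and all $N\ge N_0(R)$. Then

$$
\limsup_{R\to\infty}\ \beta(R)/R^\varphi\ge1/24.
$$

Since $N_0(R)$ is arbitrary, allowing terms of lower order in $N$ does not improve the exponent.

**Corollary 4.3.**

(a) Let $p,q>0$. Some algorithm bounds both metrics by $\mathcal O((1+R^p+\Lambda^q)/\sqrt N)$ on all classes $\mathcal P(R,\Lambda)$ if and only if $q(p-1)\ge1$.

(b) Let $C,b>0$. Suppose that an algorithm guarantees $\operatorname{Gap}_R\le CR(\log R)^b/\sqrt N$ on $\mathcal P(R,0)$ for all $R\ge2$. For large $\Lambda$ and $N\ge\Lambda^2$, its residual guarantee on $\mathcal P(0,\Lambda)$ is at least $\exp\big((\Lambda/(24C))^{1/b}\big)/(24\sqrt N)$.

(c) Let $N\ge\kappa\ge4$, with $\kappa$ known. The best factor $\alpha$ for which one algorithm bounds both metrics by $\alpha R/\sqrt N$ on $\mathcal S(R)$, for all $R\in[1,\kappa]$, is $\Theta(\sqrt\kappa)$.

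Without functional constraints, the corresponding factor in (c) is at most logarithmic in $\kappa$ [11].

### 4.3 General Trade-offs

Inequality (4.1) is essentially the only obstruction.

**Theorem 4.4.** Let $\Phi,\Psi:[2,\infty)\to[1,\infty)$ be nondecreasing, with $\Phi(R)+\Lambda\Psi(\Lambda)\ge R\Lambda/12$ for all $R,\Lambda\ge2$. There is a ladder for which, on every $\mathcal P(R,\Lambda)$ with $R,\Lambda\ge1$,

$$
\operatorname{Gap}_R\le c\,\ell\,\frac{R+\Phi(20R)}{\sqrt N},\qquad \operatorname{Res}\le c\,\ell\,\frac{R+\Psi(40\Lambda)}{\sqrt N}
$$

in expectation and in probability, where $\ell=\log\big(2R\Lambda\,\Phi(20R)\Psi(40\Lambda)\big)$.

The terms $R/\sqrt N$ are the classical rates for nonsmooth minimization and feasibility with a known radius [14].

**Remark 4.5.** The polynomial price requires both scales of the same player to be unknown.

If $R\ge1$ is known, take $r_k=20R$, $M_k=2^k$ and $\nu=1+2\Lambda$ in (3.2). Both metrics are then $\mathcal O(R\log(2+\Lambda)/\sqrt N)$, in line with [5].

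Proposition 3.2 also allows the players to use different ladders. Suppose that only the maximizing player has expectation constraints, and that $\mathcal Y$ lies in the unit ball. Use $(r_k,M_k)=(2^k,1)$ for $x$ and $(20,2^k)$ for $y$. Taking $\rho=1$ and $\nu\in\{0,\,1+R+2\Lambda\}$ for $y$ gives gap $\mathcal O((1+R\log(2+R))/\sqrt N)$ and residual $\mathcal O(\log(2+R+\Lambda)/\sqrt N)$.

## 5 Conclusion

When neither the solution nor its multipliers can be bounded in advance, the gap and the feasibility residual trade off according to Young's inequality. From a strictly feasible start, the best common bound is $R^\varphi/\sqrt N$, and a restarted primal-dual method attains it. We have not determined the sharp logarithmic factor in Theorem 4.4, or whether the same exponent holds for the expected positive part of the gap under second-moment assumptions alone.

## Appendix

## A Proof of the Result in Section 2

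*Proof of Lemma 2.2.* By (2.1),

$$
\operatorname{Gap}_R(x,y)\ge F(x,y^*)-F(x^*,y)\ge-\gamma^{*\top}H(x)-\lambda^{*\top}G(y)\ge-\Lambda\operatorname{Res}(x,y).
$$

On $\mathcal S(R)$, setting $x=0$ in (2.1) gives $\|\gamma^*\|_1\le F(0,y^*)-F(x^*,y^*)$. This is at most $R$, because $F(\cdot,y^*)$ has a subgradient of norm at most 1 at the origin. The bound on $\lambda^*$ is symmetric. ∎

## B Proofs of the Results in Section 3

### B.1 Proof of Lemma 3.1

If $T_k$ is empty, both sides vanish. Otherwise write $T_k=\{i,\dots,j\}$, and set

$$
u=(x/r_k,\gamma/M_k),\qquad z=(0,-H(0)/r_k),\qquad \mathcal Z=r_k^{-1}\mathcal X\times\mathbb R_+^{m_1}.
$$

In these coordinates, step 2 computes $u_t^+=\Pi_{\mathcal Z}(u_t-\theta(d_t+z))$. We have $u_i=0$, $\|u_t\|\le1$ on $T_k$, and $u_{t+1}=u_t^+$ for $i\le t<j$.

By convexity, $H(x)\le0$ and $\gamma_t\ge0$,

$$
\begin{aligned}
D_k\langle\mathbb E_t[d_t]+z,u_t-u\rangle&\ge F(x_t,y_t)-F(x,y_t)+\gamma_t^\top(H(x_t)-H(x))-(\gamma_t-\gamma)^\top H(x_t)\\
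&\ge F(x_t,y_t)-F(x,y_t)+\gamma^\top H(x_t).
\end{aligned}\tag{B.1}
$$

The optimality condition of the projection gives

$$
\theta\langle d_t+z,u_t^+-u\rangle\le\tfrac12\big(\|u_t-u\|^2-\|u_t^+-u\|^2-\|u_t^+-u_t\|^2\big).
$$

Since $\theta\langle d_t,u_t-u_t^+\rangle\le\frac{\theta^2}2\|d_t\|^2+\frac12\|u_t-u_t^+\|^2$, it follows that

$$
\theta\langle d_t+z,u_t-u\rangle\le\tfrac12\big(\|u_t-u\|^2-\|u_t^+-u\|^2\big)+\tfrac{\theta^2}2\|d_t\|^2+\theta\langle z,u_t-u_t^+\rangle.
$$

Sum this over $i\le t<j$, and add $\theta\langle d_j+z,u_j-u\rangle$ to both sides. The terms $\theta\langle z,u_j\rangle$ on the right cancel. With $v=u_j-\theta d_j$, we obtain

$$
\theta\sum_{t\in T_k}\langle d_t+z,u_t-u\rangle\le\langle u,v\rangle-\tfrac12\|v\|^2+\tfrac12V_k^2-\theta\langle z,u\rangle. \tag{B.2}
$$

The terms on the right satisfy

$$
\|v\|\le1+V_k,\qquad D_k\|u\|\le\rho M_k+\nu r_k,\qquad -D_k\langle z,u\rangle=\gamma^\top H(0)\le A\nu.
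$$

Next, $u_j^+=\Pi_{\mathcal Z}(v-\theta z)$. Because $0\in\mathcal X$ and the positive part is subadditive, $\|u_j^+\|\le\|v\|+\theta A/r_k$. If $I_{k+1}=1$, then $\|u_j^+\|>1$, so $\|v\|^2\ge(1-\theta A/r_k)_+^2\ge1-2\theta A/r_k$. In all cases, therefore,

$$
-\tfrac12\|v\|^2\le-\tfrac12I_{k+1}+\theta A/r_k.
$$

Finally, replacing $d_t$ by $\mathbb E_t[d_t]$ increases the left side of (B.2) by at most $W_k+U_k\|u\|$. Multiplying by $D_k$ and using (B.1) proves the lemma. ∎

### B.2 Proof of Proposition 3.2

By the Lipschitz continuity of $H$, we have $A\le\rho$. Let $Q$ be the left side of (3.1). By Jensen's inequality and a supremum over $x$ and $\gamma$, the quantity $\theta NQ$ is at most the sum over $k$ of the right sides in Lemma 3.1. Only levels $k<N$ contribute.

*Moments.* For $t\in T_k$ we have $\|x_t\|\le r_k$ and $\|\gamma_t\|\le M_k$. Assumption 2.1 gives

$$
\mathbb E_t\|\delta_t\|^2\le\mathbb E_t\|d_t\|^2\le\frac{(1+M_k)^2}{M_k^2}+\frac{1+2r_k^2}{r_k^2}\le7.
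$$

The event $\{t\in T_k\}$ is determined before call $t$. By orthogonality of martingale increments, each $Z_k\in\{V_k,U_k,W_k\}$ satisfies

$$
\mathbb E[Z_k^2]\le7\theta^2\,\mathbb E|T_k|. \tag{B.3}
$$

Put $\pi_k=\mathbb E[I_k]$. Since $|T_k|\le NI_k$ and $7\theta^2N\le1/100$, we get $\mathbb E[Z_k^2]\le\pi_k/100$. The Cauchy–Schwarz inequality then gives $\mathbb E[Z_k]=\mathbb E[Z_kI_k]\le\pi_k/10$.

*Expectation.* These estimates yield

$$
\theta N\,\mathbb E[Q]\le\sum_k\pi_k\big[1.2(\rho M_k+\nu r_k)+\theta A(M_k+\nu)+0.105D_k\big]-\frac12\sum_kD_k\pi_{k+1}.
$$

As $D_k\ge D_{k+1}/2$ and $\pi_0=1$, the subtracted term is at least $\frac14\sum_kD_k\pi_k-D_0/4$. Hence

$$
\theta N\,\mathbb E[Q]\le\frac{D_0}4+\sum_k\pi_k\big[1.2(\rho M_k+\nu r_k)+\theta A(M_k+\nu)-0.145D_k\big]. \tag{B.4}
$$

For $k\ge K(\rho,\nu)$, the bracket is at most $(0.12+0.002-0.145)D_k<0$. For every $k$, it is at most $2\rho M_k+2\nu r_k+\theta A\nu$. This proves (3.1) in expectation.

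*Probability.* Let $\mathcal E$ be the event that $V_k,U_k,W_k\le1/10$ for all $k$. On $\mathcal E$, the derivation of (B.4) holds pathwise with $I_k$ in place of $\pi_k$, which gives (3.1). Since $\sum_k|T_k|=N$, Markov's inequality and (B.3) give $\mathbb P(\mathcal E^c)\le100\cdot3\cdot7\,\theta^2N$.

Under bounded noise, $\|d_t\|^2\le4+(1+\sqrt2)^2<10$. Thus $V_k\le1/10$ always, and $\|\delta_t\|^2\le40$. We use Pinelis's inequality [16, Theorem 3.5]: a Hilbert-space martingale that starts at zero and has $N$ increments of norm at most $b$ reaches norm $a$ with probability at most $2\exp(-a^2/(2Nb^2))$. Apply it to the partial sums of $\delta_t$ and of $\langle\delta_t,u_t\rangle$, with $a=1/(20\theta)$. Each sum over $T_k$ is a difference of two partial sums, so the stated bound follows. ∎

### B.3 Proof of Theorem 3.3

Both sequences are geometric. Thus $\sum_{k<K}r_k\le c_pr_K$ and $\sum_{k<K}M_k\le c_pM_K$ for every $K$. Also $M_k=r_k^{p-1}$ and $r_k=M_k^q$.

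For $K=K(R,0)$ we have $r_K\le\max\{1,40R\}$. Therefore $B_A(R,0)\le c_p(1+R^p)$, and (3.2) gives the gap bound.

For the residual, let $J=K(R,2\Lambda)$ and $\nu=M_J/20$. Then $\nu\ge2\Lambda$, $K(R,\nu)\le J$ and $r_J\le c_p(1+R+\Lambda^q)$. It follows that

$$
B_A(R,\nu)/\nu\le5+c_p(R+r_J)+\theta AJ.
$$

Finally, $AJ=pA\log_2r_J\le pA\log_2(2+A)+pr_J$. Substituting into (3.2) completes the proof. ∎

## C Proofs of the Results in Section 4

### C.1 Proof of Theorem 4.1

Let $s=0$ for the statement about $\mathcal P$, and $s=1$ for the statement about $\mathcal S$. Put $\Delta=R/(8\sqrt N)$ and $\bar a=\Lambda(s+\Delta)$. Take $\mathcal Y=\{0\}$ with no constraint $G$. For $j\in\{0,1\}$, define instance $j$ by

$$
\mathcal X=\{(a,w)\in\mathbb R\times\mathbb R^n:a\le\bar a\},\qquad F(a,w)=\bar a-a,\qquad H^j(a,w)=\frac a\Lambda-s+\psi_j(w).
$$

We will construct convex $\frac12$-Lipschitz functions $\psi_j$ with $\psi_j(0)=0$, and oracles satisfying Assumption 2.1, with two properties:

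1. $\psi_0\ge0$, while $\psi_1(w^*)=-\Delta$ for some $w^*$ of norm $R/2$.
2. The runs of any algorithm on the two instances can be coupled so that their outputs agree with probability at least $2/3$.

*These properties imply the theorem.* In instance 0, the point $x^*=(s\Lambda,0)$ is feasible, and

$$
F+\Lambda H^0=\bar a-s\Lambda+\Lambda\psi_0\ge F(x^*).
$$

Hence (2.1) holds with multiplier $\Lambda$. This instance belongs to $\mathcal P(0,\Lambda)$ if $s=0$, and to $\mathcal S(\Lambda)$ if $s=1$.

In instance 1, the point $(\bar a,w^*)$ is feasible and minimizes $F$ over $\mathcal X$. Hence (2.1) holds with multiplier zero. Since $\bar a\le R/2+R/8$, this point has norm at most $R$. The instance belongs to $\mathcal P(R,0)$, and also to $\mathcal S(R)$ if $s=1$.

At every $(a,w)\in\mathcal X$, the gap in instance 1 and the residual in instance 0 are nonnegative, and

$$
\operatorname{Gap}_R^{1}+\Lambda\operatorname{Res}^{0}\ge(\bar a-a)+(a-s\Lambda)=\frac{R\Lambda}{8\sqrt N}. \tag{C.1}
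$$

Taking expectations on the event that the outputs agree proves (4.1) for guarantees in expectation. For guarantees in probability, the outputs agree and both guarantees hold with probability at least $2/3-1/4-1/4>0$. Then (C.1) again implies (4.1).

*Construction (a).* Let $n=1$. The oracle returns $a/\Lambda-s+\xi w/2$ and its gradient, where $\xi\in\{-1,1\}$ has mean $0$ in instance 0 and mean $-1/(2\sqrt N)$ in instance 1. The bounds (2.2) hold almost surely. We have $\psi_0=0$ and $\psi_1(w)=-w/(4\sqrt N)$, so property 1 holds with $w^*=R/2$.

The relative entropy between the two laws of $N$ samples is $-\frac N2\log(1-\frac1{4N})\le\frac16$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt{12}<1/3$. A maximal coupling of the samples, with a common seed for the algorithm, gives property 2.

*Construction (b).* Let $n=4N$, and draw $\sigma$ uniformly from $\{-1,1\}^n$. The assumed guarantees hold for each $\sigma$, so they hold after averaging over $\sigma$. Set

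$$
\psi_1(w)=\tfrac12\max_i\sigma_iw_i,\qquad \psi_0=(\psi_1)_+,\qquad w^*=-\frac{R\sigma}{4\sqrt N}.
$$

Property 1 is immediate.

At a query $(a,w)$, the oracle scans the coordinates in order of decreasing $|w_i|$, breaking ties by index. It stops at the first $i$ with $\sigma_iw_i\ge0$. If the scan stops, then $\psi_0(w)=\psi_1(w)=|w_i|/2$, and both oracles use the common subgradient $\sigma_ie_i/2$. Otherwise, each oracle returns its exact value and any fixed choice of subgradient. Two runs with the same $\sigma$ and seed therefore agree unless some scan fails to stop.

Until the first such failure, the history is determined by the seed and the signs already scanned. Whenever a coordinate $i$ is scanned for the first time, record a success if $\sigma_i=\operatorname{sign}(w_i)$, with $\operatorname{sign}(0)=1$. These records are independent fair coins. If there are fewer than $4N$ of them, pad them with fresh fair coins.

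A success stops the current scan. So if one of the $N$ scans fails to stop, all $4N$ coordinates have been scanned with at most $N-1$ successes. By Chebyshev's inequality, this has probability at most $N/(N+1)^2\le1/4$. This proves property 2. ∎

### C.2 Proof of Theorem 4.2

Since $1/(\varphi-1)=\varphi$ and $A\log(2+A)\le cR^\varphi$, the upper bound follows from Theorem 3.3 and Lemma 2.2.

For the converse, take $\Lambda$ large enough that $R=\Lambda^\varphi\ge2\Lambda$, and take $N\ge\max\{\Lambda^2,N_0(R),N_0(\Lambda)\}$. Theorem 4.1 gives $\beta(R)+\Lambda\beta(\Lambda)\ge R\Lambda/12$. Because $\varphi^2=\varphi+1$, we have $R\Lambda=R^\varphi=\Lambda^{\varphi+1}$. Dividing by this number gives

$$
\frac{\beta(R)}{R^\varphi}+\frac{\beta(\Lambda)}{\Lambda^\varphi}\ge\frac1{12}.
$$

Letting $\Lambda\to\infty$ proves the claim. ∎

### C.3 Proof of Corollary 4.3

(a) Sufficiency follows from Theorem 3.3. For necessity, apply (4.1) with $\Phi=C(1+R^p)$, $\Psi=C(1+\Lambda^q)$ and $R=48C\Lambda^q$. Then $\Lambda\Psi\le R\Lambda/24$, so $C(1+R^p)\ge R\Lambda/24$. Letting $\Lambda\to\infty$ gives $pq\ge q+1$.

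(b) Take $R=\exp((\Lambda/(24C))^{1/b})$. Then $\Phi=R\Lambda/24$, so (4.1) gives $\Psi\ge R/24$.

(c) Theorem 4.1 with $R=\kappa$ and $\Lambda=\sqrt\kappa$ gives $2\alpha\kappa\ge\kappa^{3/2}/12$.

For the upper bound, use $M_k=2^{k/2}$ and $r_k=\sqrt\kappa M_k$. On $\mathcal S(R)$ we have $A=0$ and may take $\Lambda=R$. If $k<K(R,0)$, then $M_k<20\sqrt\kappa$. If $k<K(R,2R)$, then $M_k<40R$. Summing the geometric series gives $B_0(R,0)\le c\sqrt\kappa R$ and $B_0(R,2R)\le c\sqrt\kappa R^2$. Now apply (3.2) with $\nu=2R$. ∎

### C.4 Proof of Theorem 4.4

Start from $r_0=M_0=2$. If $r_k\le24\Psi(M_k)$, double $r_k$ and keep $M_k$. Otherwise double $M_k$ and keep $r_k$. In the second case, the hypothesis gives $\Phi(r)\ge rM_k/24$ for every $r\ge r_k$. Induction therefore yields

$$
r_k\le48\Psi(M_k),\qquad M_k\le\max\{2,\,48\Phi(r)/r\}\quad\text{for all }r\ge r_k.
$$

Let $J=K(R,2\Lambda)$. Every $k<J$ falls under at least one of two cases:

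- $r_k<20R$, and then $RM_k\le2R+3\Phi(20R)$;
- $M_k<40\Lambda$, and then $r_k\le48\Psi(40\Lambda)$.

Since $r_kM_k=2^{k+2}$, these bounds show that $J$ is finite and $J\le c\ell$. Every $k<K(R,0)$ falls under the first case, so $B_A(R,0)\le c\ell(R+\Phi(20R))$.

With $\nu=M_J/20\ge2\Lambda$, we have $K(R,\nu)\le J$ and

$$
B_A(R,\nu)/\nu\le10+J\big(41R+2\max\{20R,\,48\Psi(40\Lambda)\}\big).
$$

Both claims now follow from (3.2). ∎
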